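\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{The Exact Number of Squeezers Needed to Generate a Stationary Gaussian Field with Rational Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many active components are needed to generate a prescribed stationary Gaussian field, pure or mixed, with a rational spectrum. The admissible networks are finite, asymptotically stable and driven by vacuum, and their passive components are not counted. We show that the least number of ideal single-mode squeezers equals an explicit inertia index of the spectrum, and that the strengths of these squeezers can be prescribed arbitrarily. The same number realizes the transfer function of any asymptotically stable linear quantum stochastic system with that output spectrum, up to one scalar all-pass factor, which cannot always be omitted. When all outputs are retained, the number is the normal rank of the block of the transfer function that acts on creation operators. A weighted index gives the least number of parametrically pumped cavity modes whenever such modes can generate the field. For stable systems with all outputs retained, we also find the exact infimum of the $H^\infty$ error incurred by using fewer squeezers, again up to a scalar all-pass factor. The proofs rest on a Bloch--Messiah factorization with rational factors.
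\end{abstract}

\noindent{\bf Keywords:} Linear quantum stochastic systems, network synthesis, squeezing, Bloch--Messiah reduction, Gaussian fields, model reduction

\section{Introduction} \label{sec:intro}

Linear quantum stochastic systems describe parametric amplifiers, sources of squeezed and entangled light, and coherent feedback controllers \cite{JNP08,NJD09,GJN10}. They are assembled from passive components, namely cavities, beam splitters and phase shifters, and from active components, each of which requires a pumped nonlinear medium. It is therefore natural to ask how many active components a given task requires. The analogous questions for electrical networks led to Darlington's one-resistor synthesis \cite{Dar39} and to the theory of synthesis with negative resistors \cite{CY61}.

The answer cannot be read off from a particular realization. Building on \cite{Yama12}, Techakesari and Nurdin \cite{TN14} showed that the asymptotically stable systems with unitary scattering and a pure Gaussian steady state are precisely the symplectic transforms of stable completely passive systems. Such a system may contain many active components, although its transfer function requires none. Their example is an oscillator with two pumped modes whose input-output behavior is that of a passive filter. This suggests looking for an invariant that counts the active components which cannot be removed.

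For static devices the count is known. Braunstein \cite{Bra05} deduced from the Bloch--Messiah reduction that it is the rank of the part of the Bogoliubov transformation that acts on creation operators. For dynamical systems, the synthesis methods of \cite{NJD09,GP15,GNP16} use a number of active components that in general grows with the number of oscillators, and they do not minimize it. The analytic Bloch--Messiah decomposition \cite{GTDP20,DDZPP24} diagonalizes a transfer function at each frequency. Its factors are generally not rational, so it does not produce a finite network. Other work shows that a single local source of squeezing can squeeze many \emph{internal} modes \cite{ZV21,Ans26}. The present paper concerns the emitted fields, whose stationary state is described by the output spectrum \cite{LGN16}.

Let $\Psi$ be a rational spectrum, normalized so that vacuum has spectrum $I$, and let $N$ be the phase-insensitive part of $\Psi-I$. Our main result, Theorem \ref{thm:main}, is that the least number of ideal squeezers in a finite, stable, vacuum-driven network with output spectrum $\Psi$ is
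\[
 \min_{\delta>0}\ \max_{\omega\in\mathbb{R}}\ n_+\big(\Psi(\imath\omega)-I+\delta N(\imath\omega)\big),
\]
where $n_+$ counts positive eigenvalues. Apart from the term in $\delta$, which decides borderline cases, this is the largest number of quadratures that are noisier than vacuum at any one frequency. In particular, one squeezer of any nonzero strength generates every pure rational spectrum of a single field, however many resonances it has. The same count holds for stable transfer functions up to a scalar all-pass factor, and a weighted count holds for pumped cavity modes. We do not bound the number of passive modes or the degree of the all-pass factor.

There are two main steps. The first splits off one single-field factor at a time while keeping all factors rational, using Witt's local-global theorem for quadratic forms over $\mathbb{R}(t)$. The second realizes a single-field factor, up to passive factors, by one squeezer in a stable feedback loop.

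Section \ref{sec:prelim} introduces the systems and the two ways of counting active components. Section \ref{sec:main} proves the main result. Section \ref{sec:reduction} applies it to approximation with fewer squeezers, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$ and $c^*$ for the conjugate of a number $c$. For a constant matrix, $X^\#$, $X^\top$ and $X^\dag$ are the conjugate, the transpose and the adjoint, and $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$ are the singular values. For a rational matrix $F$ put
\[
 F^\#(s)=F(s^*)^\#,\qquad F^\tau(s)=F(-s)^\top,\qquad F^\sim=(F^\#)^\tau .
\]
We call $F$ \emph{real} if $F^\#=F$, \emph{bounded} if it is proper and has no imaginary poles, and \emph{stable} if it is proper and has no poles in $\Re s\geq0$. Its normal rank is $\rank F$, and $\|F\|_\infty=\sup_\omega\|F(\imath\omega)\|$.

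A statement holds \emph{on the axis} if it holds at $s=\imath\omega$ for all but finitely many real $\omega$. There $F^\sim=F^\dag$. The symbols $|\cdot|$, $\Re$ and $\Im$ refer to values on the axis unless another point is specified. A square rational matrix is called \emph{unitary} if $FF^\sim=I$. It is then bounded, but it need not be stable. A \emph{scalar all-pass factor} is a real, stable, unitary scalar function $b$. Physically, it is one dispersive delay applied equally to every quadrature.

Finally, let
\[
 \Delta(X_-,X_+)=\begin{bmatrix}X_-&X_+\\X_+^\#&X_-^\#\end{bmatrix},\qquad J=\diag(I,-I).
\]
A matrix $X$ of this form is \emph{doubled-up}, and $X_\pm$ always denote its two upper blocks.

We use the following standard facts.
\begin{itemize}
\item[(F1)] A rational matrix that is positive semidefinite on the axis equals $WW^\sim$ for a square rational $W$. The factor can be taken real if the matrix is real, and stable if the matrix is bounded \cite{You61}.
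\item[(F2)] Every subspace of $\mathbb{C}(s)^m$ has a basis that is orthonormal on the axis, and every orthonormal family extends to a unitary matrix. This is the Gram--Schmidt process, normalized by (F1).
\item[(F3)] For bounded $F$ there is a scalar all-pass factor $b$ with $bF$ stable. One takes $b(s)=\pi(s)/\pi(-s)$, where the real polynomial $\pi$ has all its roots in $\Re s>0$ and cancels the unstable poles of $F$.
\end{itemize}

\subsection{Linear quantum stochastic systems and their spectra}

Consider a system $G=(A,B,C,D)$ with $n$ oscillators, $m$ input fields and $p\leq m$ output fields:
\[
 dx=Ax\,dt+B\,du,\qquad dy=Cx\,dt+D\,du .
\]
We use annihilation and creation coordinates \cite{GJN10}. They differ from the quadrature coordinates of \cite{TN14} by a constant unitary change of basis, which takes real matrices to doubled-up matrices and real vectors to vectors of the form $\left[\begin{smallmatrix}x\\x^\#\end{smallmatrix}\right]$. The four matrices are doubled-up and satisfy the physical realizability constraints
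\begin{equation}\label{eq:pr}
 AJ+JA^\dag+BJB^\dag=0,\qquad JC^\dag+BJD^\dag=0,\qquad DJD^\dag=J .
\end{equation}
Hence the transfer function $\Xi(s)=D+C(sI-A)^{-1}B$ satisfies $\Xi J\Xi^\sim=J$. The system is \emph{asymptotically stable}, or simply stable, if $A$ is Hurwitz.

A system with $p=m$ is \emph{completely passive} if $A_+$, $B_+$, $C_+$ and $D_+$ vanish. Its transfer function is $\Delta(U,0)$, with $U$ unitary and contractive in $\Re s>0$. Conversely, every stable unitary rational $U$ arises from a stable completely passive system \cite{MP11}.

With vacuum inputs, the stationary output of a stable system is the zero-mean Gaussian field with spectrum $\Psi=\Xi\Xi^\sim$.

\begin{definition}
A rational quantum spectrum of $p$ fields is a bounded doubled-up rational $2p\times2p$ matrix $\Psi=\Psi^\sim$ such that $\Psi\pm J\geq0$ on the axis. Its phase-insensitive excess noise is
\[
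 N=\tfrac12(\Psi+J\Psi J)-I .
\]
\end{definition}

The two inequalities express the uncertainty principle, and each implies the other by the doubled-up symmetry. The matrix $N$ is the block diagonal part of $\Psi-I$, and $N\geq0$ on the axis. If $\Psi=\Xi\Xi^\sim$ and $\Xi J\Xi^\sim=J$, then
\begin{equation}\label{eq:N}
 N=2\Delta(\Xi_+\Xi_+^\sim,0).
\end{equation}

\subsection{Counting active components}

\begin{definition}
A $k$-squeezer network with $m$ fields is obtained from a completely passive system with $m+k$ fields by feeding its last $k$ outputs back to its last $k$ inputs through the ideal squeezers
\[
 S=\Delta(\cosh R,\sinh R),\qquad R=\diag(r_1,\ldots,r_k),\quad r_j\geq0 .
\]
The loop must be well posed: $S^{-1}-\Delta(D_{22},0)$ is invertible, where $D_{22}$ is the feedthrough of the passive system between these $k$ fields.

A $k$-pump system is a system with $p=m$, $B_+=0$, $C_+=0$, $D_+=0$ and $\rank A_+\leq k$.
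\end{definition}

Squeezer networks satisfy \eqref{eq:pr}; see \cite{GJN10}. For a $k$-pump system, \eqref{eq:pr} shows that $A_+$ is symmetric. By the Takagi factorization, after a unitary change of modes its Hamiltonian is passive apart from single-mode squeezing terms on at most $k$ modes. Thus it consists of at most $k$ degenerate parametric oscillators inside a passive network. A two-mode squeezer counts as two components.

In both classes the number of passive modes is arbitrary, and outputs may be discarded, which accounts for losses. A series connection of stable members of one class, with counts $k_1$ and $k_2$, is a stable member of that class with count $k_1+k_2$. Indeed, the state matrix and the loop matrix are block triangular, and for pump systems $A_+$ is block diagonal.

\begin{lemma}\label{lem:rank}
A $k$-squeezer network satisfies $\rank\Xi_+\leq k$ and $\rank\left[\begin{smallmatrix}A_+&B_+\\C_+&D_+\end{smallmatrix}\right]\leq k$. A $k$-pump system satisfies $\rank\Xi_+\leq k$ and $\Xi_+(s)=O(s^{-2})$ at infinity.
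\end{lemma}
\begin{proof}
Partition the annihilation blocks of the passive system, with index $2$ for the fed-back fields. Eliminating the loop gives
\begin{align}
 \Xi_+&=U_{12}\big[(S^{-1}-\Delta(U_{22},0))^{-1}\big]_+U_{21}^\#, \label{eq:lft}\\
 \begin{bmatrix}A_+&B_+\\C_+&D_+\end{bmatrix}
 &=\begin{bmatrix}B_2\\D_{12}\end{bmatrix}\big[(S^{-1}-\Delta(D_{22},0))^{-1}\big]_+\begin{bmatrix}C_2&D_{21}\end{bmatrix}^\#, \notag
\end{align}
and both middle factors are $k\times k$. For a pump system let $T=(sI-A)^{-1}$. Then
$\Xi_+=C_-T_+B_-^\#=C_-(sI-A_-)^{-1}A_+T_-^\#B_-^\#$.
\end{proof}

\section{Synthesis with a minimal number of squeezers} \label{sec:main}

We treat both classes together by means of a weight: $w(s)=1$ for squeezer networks and $w(s)=1-s^2$ for pump systems. In either case $w\geq1$ on the axis.

\begin{definition}
The squeezing index of a rational quantum spectrum is
\begin{equation}\label{eq:index}
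 \kappa_w(\Psi)=\min_{\delta>0}\ \max_{\omega\in\mathbb{R}}\ n_+\big((\Psi-I+\delta wN)(\imath\omega)\big).
\end{equation}
\end{definition}

Since $N\geq0$, the minimum is attained for all sufficiently small $\delta$.

\subsection{The lower bound}

Let $\cG_m^w$ be the set of bounded doubled-up rational $2m\times2m$ matrices $\Xi$ such that $\Xi J\Xi^\sim=J$ and $w\Xi_+$ is bounded. Stability is not required. This set is a group, with $\Xi^{-1}=J\Xi^\sim J$. Put $\rho(\Xi)=\rank\Xi_+$. The elements with $\rho=0$ form the subgroup $\cU_m$ of matrices $\Delta(U,0)$ with $U$ unitary.

\begin{lemma}\label{lem:Z}
Let $\Xi\in\cG_m^w$, $\Psi=\Xi\Xi^\sim$ and $Z=\Xi_+(\Xi_-^\#)^{-1}$. Then $Z^\tau=Z$, $\|Z\|_\infty<1$, and $wZ$ is bounded. On the axis, $\cZ=\Delta(0,Z)$ is Hermitian with eigenvalues $\pm\sigma_j(Z)$, and for every scalar $d$,
\begin{equation}\label{eq:psi}
 \Psi-I+dN=\cZ\,\psi_d(\cZ),\qquad \psi_d(t)=\frac{2\,(1+(1+d)t)}{1-t^2}.
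\end{equation}
If $\Psi_p$ is the spectrum of the first $p$ outputs of $\Xi$, then $\kappa_w(\Psi_p)\leq\rho(\Xi)$, with equality for $p=m$.
\end{lemma}
\begin{proof}
Since $\Xi$ is square, $\Xi^\sim J\Xi=J$. The lower right block of this identity shows that $\Xi_-^\#$ has a bounded inverse and that $(I-Z^\sim Z)^{-1}=\Xi_-^\#(\Xi_-^\#)^\sim$. Hence $\|Z\|_\infty<1$ and $wZ$ is bounded. The upper right block gives $Z=Z^\tau$, that is, $Z^\#=Z^\sim$, so $\cZ$ is Hermitian on the axis. Subtracting $\Xi J\Xi^\sim=J$ from $\Psi=\Xi\Xi^\sim$ gives
\[
 \Psi=J+2\begin{bmatrix}Z\\I\end{bmatrix}(I-Z^\sim Z)^{-1}\begin{bmatrix}Z^\sim&I\end{bmatrix}
 =I+2(\cZ+\cZ^2)(I-\cZ^2)^{-1}.
\]
The block diagonal part of $\Psi-I$ is $N=2\cZ^2(I-\cZ^2)^{-1}$, and \eqref{eq:psi} follows.

For $d=\delta w$ with $\delta$ small we have
\begin{equation}\label{eq:small}
 \sup_{\omega}\,(1+d(\imath\omega))\,\|Z(\imath\omega)\|<1 .
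\end{equation}
Then $\psi_d(\cZ)>0$, so the matrix \eqref{eq:psi} has exactly $\rank Z(\imath\omega)$ positive eigenvalues at $\imath\omega$. The maximum of this number over $\omega$ is $\rho(\Xi)$. The matrix that defines $\kappa_w(\Psi_p)$ is a principal submatrix of \eqref{eq:psi}, so it has no more positive eigenvalues.
\end{proof}

Lemmas \ref{lem:rank} and \ref{lem:Z} show that at least $\kappa_w(\Psi)$ components are needed to generate $\Psi$. To begin the construction, we check that the data can be extended to an element of the group.

\begin{lemma}\label{lem:dilation}
\textup{(i)} Let $\Xi$ be a bounded doubled-up rational $2p\times2m$ matrix with $\Xi J\Xi^\sim=J$ and $w\Xi_+$ bounded. Then $\Xi$ consists of the first $p$ outputs of an element of $\cG_m^w$.

\textup{(ii)} Every rational quantum spectrum with $w^2N$ bounded equals $\Xi\Xi^\sim$ for such a $\Xi$, with $m=2p$.
\end{lemma}
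\begin{proof}
(i) For a block row $a=[a_1\ a_2]$ put $a^c=[a_2^\#\ a_1^\#]$, and write $\langle a,a'\rangle=aJa'^\sim$. The row $a=[\Xi_-\ \Xi_+]$ satisfies $\langle a,a\rangle=I$, $\langle a^c,a^c\rangle=-I$ and $\langle a,a^c\rangle=0$. By (F2) there is an $(m-p)\times m$ matrix $K$ with $KK^\sim=I$ and $K\Xi_-^\sim=0$. Put $L=K\Xi_+^\tau$ and $a'=[K\ 0]+La^c$. Then $\langle a',a\rangle=0$ and $\langle a',a^c\rangle=L-L=0$. Consequently
\[
 \langle a',a'\rangle=\langle a',[K\ 0]\rangle=I+LL^\sim,\qquad
 \langle a',a'^c\rangle=\langle a',[0\ K^\#]\rangle=-L(\Xi_-K^\sim)^\#=0 .
\]
Write $I+LL^\sim=WW^\sim$. The matrix $W^{-1}$ is a contraction on the axis, so $W^{-1}a'$ is bounded and supplies the missing outputs. Its second block, $W^{-1}K\Xi_+^\tau\Xi_-^\#$, stays bounded when multiplied by $w$.

(ii) Write $\Psi+J=2WW^\sim$ with $W=\left[\begin{smallmatrix}W_1\\W_2\end{smallmatrix}\right]$, and put $\Xi=\Delta(W_1,W_2^\#)$. By the doubled-up symmetry, the second block column $W'$ of $\Xi$ satisfies $\Psi-J=2W'W'^\sim$. Adding and subtracting gives $\Xi\Xi^\sim=\Psi$ and $\Xi J\Xi^\sim=J$. By \eqref{eq:N}, $w\Xi_+$ is bounded.
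\end{proof}

\subsection{A rational Bloch--Messiah factorization}

The most strongly squeezed direction at frequency $\omega$ is generally not a rational function of $\omega$. We therefore look for a rational direction that satisfies a suitable inequality. It is supplied by the following special case of a theorem of Witt.

\begin{theorem}[Witt \cite{Witt37}]\label{thm:witt}
Let $l\geq3$ and let $c_1,\ldots,c_l\in\mathbb{R}(t)$ be nonzero. Suppose that for all but finitely many real $t$ the numbers $c_j(t)$ include both signs. Then $\sum_jc_jX_j^2=0$ has a nonzero solution in $\mathbb{R}(t)^l$.
\end{theorem}

\begin{lemma}\label{lem:vector}
Let $\Phi=\Phi^\sim$ be a real rational $l\times l$ matrix and let $\Phi_{11}$ be its leading block of size $l_1\geq0$. Suppose that $n_+(\Phi_{11})<n_+(\Phi)$ on the axis. Then there is a real rational vector $\zeta$ such that $\Phi\zeta\neq0$, the first $l_1$ entries of $\Phi\zeta$ vanish, and $\zeta^\sim\Phi\zeta\geq0$ on the axis.
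\end{lemma}
\begin{proof}
Orthogonality refers to the Hermitian form $\zeta^\sim\Phi\zeta'$ on $\mathbb{R}(s)^l$. Let $\mathcal{W}$ be the span of the first $l_1$ coordinate vectors, and choose an orthogonal basis of $\mathcal{W}$. If a basis vector $\zeta$ has $\zeta^\sim\Phi\zeta=0$ and $\Phi\zeta\neq0$, it has the required properties.

Otherwise, the null basis vectors lie in $\ker\Phi$. Let $\mathcal{W}_0$ be the span of the others. Then $\mathbb{R}(s)^l=\mathcal{W}_0\oplus\mathcal{W}_0^\perp$, and $\mathcal{W}_0^\perp$ is orthogonal to all of $\mathcal{W}$. Choose an orthogonal basis of $\mathcal{W}_0^\perp$ and let $v_1,\ldots,v_r$ be its non-null members. The functions $v_j^\sim\Phi v_j$ are real and even, so they equal $a_j(s^2)$ with $a_j\in\mathbb{R}(t)$. By Sylvester's law of inertia, on the axis
\[
 \#\{j:a_j(-\omega^2)>0\}=n_+(\Phi)-n_+(\Phi_{11})\geq1 .
\]
In particular $r\geq1$. Consider the quadratic form
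\[
 \sum_{j=1}^ra_j(t)\,(X_j^2-tY_j^2)-X_0^2 .
\]
Apart from finitely many points, it is indefinite for $t<0$ by the last inequality, and for $t>0$ because $X_j^2-tY_j^2$ is indefinite. Theorem \ref{thm:witt} gives a nontrivial zero. In it the pairs $(X_j,Y_j)$, $j\geq1$, cannot all vanish. Put $\zeta=\sum_j\big(X_j(s^2)+sY_j(s^2)\big)v_j$. Then $\zeta^\sim\Phi\zeta=X_0(s^2)^2\geq0$ on the axis, $\zeta$ is orthogonal to $\mathcal{W}$, and $v_j^\sim\Phi\zeta\neq0$ for some $j$.
\end{proof}

For $\Sigma\in\cG_1^w$, let $\Sigma^{(m)}\in\cG_m^w$ act as $\Sigma$ on the last field and as the identity on the others. The next lemma lowers $\rho$ by acting only on the discarded outputs. For $p=0$ we set $\kappa_w(\Psi_0)=0$.

\begin{lemma}\label{lem:peel}
Let $\Xi\in\cG_m^w$ and $0\leq p\leq m$, and suppose that $\kappa_w(\Psi_p)<\rho(\Xi)$. Then $p<m$, and there are $\Sigma\in\cG_1^w$ and $V\in\cU_m$, with $V$ equal to the identity on the first $p$ fields, such that
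\[
 \rho(\Sigma^{(m)}V\Xi)=\rho(\Xi)-1 .
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:Z} gives $p<m$. Choose $\delta$ so small that it attains the minimum defining $\kappa_w(\Psi_p)$ and that \eqref{eq:small} holds for $d=\delta w$. The matrix $\Phi=\cZ\psi_d(\cZ)$ has $\rho(\Xi)$ positive eigenvalues on the axis, and its block for the first $p$ fields has fewer. Apply Lemma \ref{lem:vector} in quadrature coordinates to obtain $\zeta$, and write
\[
 \eta=\psi_d(\cZ)\zeta=\begin{bmatrix}v^\#\\v\end{bmatrix},\qquad
 \Phi\zeta=\cZ\eta=\begin{bmatrix}x\\x^\#\end{bmatrix},\qquad x=Zv .
\]
Then $x\neq0$, and its first $p$ entries vanish.

Put $\theta=(1-\|Z\|_\infty)/2$ and $\lambda=1+\theta d$. Expanding the definition of $\psi_d$ gives
\[
 (t-\lambda t^2)\psi_d(t)^2-2t\psi_d(t)=\frac{2d\,t^2\psi_d(t)}{1-t^2}\,\big[1-t-\theta-\theta(1+d)t\big].
\]
At every eigenvalue $t$ of $\cZ$ the right side is nonnegative, since $1-t\geq2\theta$ and $(1+d)|t|<1$. Hence, on the axis,
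\[
 \eta^\dag\cZ\eta-\lambda|\cZ\eta|^2\geq2\zeta^\dag\Phi\zeta\geq0 .
\]
As $\eta^\dag\cZ\eta=2\Re(v^\tau Zv)$, we obtain
\begin{equation}\label{eq:key}
 |v^\tau Zv|\geq\tfrac{\lambda}{2}\big(|x|^2+|x^\#|^2\big)\geq\lambda\,|x|\,|x^\#| .
\end{equation}

By (F1), write $x=\varphi u$ with $\varphi$ scalar and $u^\sim u=1$. Define
\[
 z=\frac{\varphi\varphi^\tau}{v^\tau Zv}.
\]
This function is even, because $Z^\tau=Z$. Since $|\varphi^\tau|=|x^\#|$, \eqref{eq:key} gives $|z|\leq1/\lambda$. Thus $\|z\|_\infty<1$ and $wz$ is bounded. Moreover,
\[
 Z-zuu^\tau=Z-Zv\,(v^\tau Zv)^{-1}v^\tau Z .
\]
This is Wedderburn's rank reduction. The right side is a rank-one modification of $Z$ that annihilates both $\ker Z$ and $v\notin\ker Z$, so its rank is $\rho(\Xi)-1$.

By (F2) there is a unitary $U$, equal to the identity on the first $p$ coordinates, such that $Uu$ is the last coordinate vector $e_m$. Put $V=\Delta(U,0)$. Since $z^\sim=z^\#$, there is a real $q$ with $qq^\sim=(1-zz^\#)^{-1}$, and then $\Sigma=\Delta(q,-qz)$ belongs to $\cG_1^w$. Finally, $U^\tau U^\#=I$ and $u^\tau U^\tau=e_m^\top$ give $e_m^\top U^\#=u^\tau$. Therefore
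\[
 (\Sigma^{(m)}V\Xi)_+=\diag(I,q)\big(UZ-ze_me_m^\top U^\#\big)\Xi_-^\#=\diag(I,q)\,U\,(Z-zuu^\tau)\,\Xi_-^\#,
\]
which has rank $\rho(\Xi)-1$.
\end{proof}

\begin{theorem}\label{thm:factor}
Every $\Xi\in\cG_m^w$ has a factorization
\begin{equation}\label{eq:factor}
 \Xi=V_0\,\Sigma_1^{(m)}\,V_1\,\Sigma_2^{(m)}\cdots\Sigma_\rho^{(m)}\,V_\rho,\qquad\rho=\rho(\Xi),
\end{equation}
with $V_j\in\cU_m$ and $\Sigma_j\in\cG_1^w\setminus\cU_1$. No such factorization has fewer factors $\Sigma_j$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:peel} with $p=0$ until the rank is zero, and invert the factors. The formula $(XY)_+=X_-Y_++X_+Y_-^\#$ shows that $\rho(XY)\leq\rho(X)+\rho(Y)$. This gives minimality, and it also shows that no $\Sigma_j$ lies in $\cU_1$.
\end{proof}

\subsection{One field and one squeezer}

The factors $\Sigma_j$ may have any degree. We now show that each of them needs only one squeezer. It is known that coherent feedback changes the amount of squeezing \cite{GW09}, and that filter cavities rotate the squeezing angle \cite{KLMTV01}. What has to be proved is that a \emph{stable} loop can produce any rational squeezing profile exactly. The function $F$ in the next lemma will be the characteristic function of that loop, up to a stable factor with stable inverse.

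\begin{lemma}\label{lem:H}
Let $z\neq0$ be an even rational function with $\|z\|_\infty<1$, and let $g=|z|^2/(1-|z|^2)$. There is a stable scalar function $H$ such that $F=(H-H^\#)/(2\imath)$ has a stable inverse and, on the axis,
\begin{equation}\label{eq:H}
 \Re H\geq0,\qquad \Re H\cdot\Re H^\#=g\,|F|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Call a rational function $H$, with arbitrary poles, \emph{admissible} if $F\neq0$ and \eqref{eq:H} holds. Note that $F$ is real and that $\Re H^\#(\imath\omega)=\Re H(-\imath\omega)$. The following operations preserve admissibility:
\begin{itemize}
\item[(a)] $H\mapsto\mu H$, where $\mu\neq0$ is real and nonnegative on the axis; here $F\mapsto\mu F$.
\item[(b)] $H\mapsto H+K$, where $K$ is real and odd; here $F$ is unchanged.
\item[(c)] $H\mapsto1/H$; here $F\mapsto-F/(HH^\#)$.
\end{itemize}
For admissible $H$ put $e=\frac12(\Re H+\Re H^\#)\geq0$. Since $\Re H-\Re H^\#=-2\Im F$,
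\begin{equation}\label{eq:e}
 e^2=g|F|^2+(\Im F)^2 .
\end{equation}

\emph{Step 1: an admissible function exists.} Let $\nu=1/z$, so that $\nu^\sim=\nu^\#$. Choose a real $f$ with $ff^\sim=\nu\nu^\#-1=1/g$, and put $x=f+\imath(\nu^\#-1)$. Changing the sign of $f$ if necessary, we may assume $x\neq0$. We have
\[
 \nu x-x^\#=(\nu-1)f+\imath ff^\sim=\imath fx^\sim .
\]
Put $F=fx^\sim x^\tau$, which is real. Multiplication by $x^\tau$ gives $\nu xx^\tau=|x^\#|^2+\imath F$. The left side is even, so it also equals $|x|^2+\imath F^\sim$. Hence $2\Re(\imath F)=|x|^2-|x^\#|^2$. The function
\[
 H=\tfrac12(xx^\sim+x^\#x^\tau)+\imath F
\]
therefore has $H-H^\#=2\imath F$, $\Re H=|x|^2$ and $\Re H^\#=|x^\#|^2$. Since $g|F|^2=|x|^2|x^\#|^2$, it is admissible.

\emph{Step 2: removing the zeros and poles of $F$ on the axis.} Write $\ord$ for the order of vanishing at a point of $\imath\mathbb{R}\cup\{\infty\}$, counted negatively at a pole. A nonzero rational function that is nonnegative on the axis has even order at every such point. We want $\ord F$ to be even everywhere.

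For any admissible $H$, \eqref{eq:e} shows that $\ord F=\ord e$ is even wherever $g\neq0$. It is also even at $0$ and $\infty$. Otherwise the leading term of the real function $F$ would be imaginary on the axis, and \eqref{eq:e} would again force $\ord F=\ord e$.

It remains to treat the finitely many zeros $\pm\imath\omega_j$ of $g$ with $0<\omega_j<\infty$. As $F$ is real, it suffices to consider $\imath\omega_j$. By \eqref{eq:H}, one of the functions $H,H^\#$, call it $H_j$, satisfies $a_j:=\ord\Re H_j>\ord F$ there. Choose a real odd $K$ such that $\ord\Im(H_j+K)>a_j$ at $\imath\omega_j$ for every $j$. This is possible because $K(\imath\omega)=\imath\omega K_0(\omega^2)$ with $K_0\in\mathbb{R}(t)$ arbitrary, and we are prescribing finitely many Laurent coefficients of $K_0$ at the distinct points $\omega_j^2>0$. Then $H_j+K$ has order $a_j$, while $H_j^\#+K=H_j+K\pm2\imath F$ has order $\ord F$. Hence the function $F$ belonging to the admissible function $1/(H+K)$ has the even order $-a_j$ at $\imath\omega_j$.

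All orders of the new $F$ are now even. Apply (a), with $\mu$ a product of integer powers of
\[
 1-s^2,\qquad\frac{-s^2}{1-s^2},\qquad\Big(\frac{s^2+\omega_0^2}{1-s^2}\Big)^2\quad(\omega_0>0),
\]
to make both $F$ and $1/F$ bounded. By \eqref{eq:e}, $e$ is then bounded, so $e=\Re E$ for a real stable $E$. The difference $H-(E+\imath F)$ is real and has zero real part on the axis, so it is odd. By (b) we may replace $H$ by the bounded function $E+\imath F$. We call this last operation \emph{normalization}.

\emph{Step 3: removing the winding number.} Let $H$ be normalized, and take $K(s)=cs$ with $c$ real and $|c|$ large. A zero $\imath\omega$ of $H+K$ must satisfy $|\omega|\leq\|H\|_\infty/|c|$ and $\Re H(\imath\omega)=0$. The zeros of $\Re H$ are isolated, so this forces $\omega=0$. But $\Im H(0)=F(0)\neq0$. Thus $H+K$, and likewise $H^\#+K$, has no imaginary zeros.

Both functions take their values in the closed right half plane and behave like $\imath c\omega$ for large $|\omega|$. So the argument of each changes by $\pi\,\mathrm{sgn}\,c$ as $\omega$ runs through $\mathbb{R}$. The admissible function $(1-s^2)/(H+K)$ has
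\[
 F_{\rm new}=-\frac{(1-s^2)F}{(H+K)(H^\#+K)},
\]
which is bounded with bounded inverse. Its winding number is that of $F$ minus $\mathrm{sgn}\,c$. By normalizing and repeating, we reach winding number zero.

\emph{Step 4: stability.} Now $F$ has equally many zeros and poles in $\Re s>0$. Let $F_0$ be the quotient of the monic real polynomials having these zeros and these poles as roots. Apply (a) with $\mu=1/(F_0F_0^\sim)$. The new $F$ is stable and has a stable inverse. After a final normalization, $H=E+\imath F$ is stable.
\end{proof}

\begin{proposition}\label{prop:one}
Let $\Sigma\in\cG_1^w\setminus\cU_1$ and $r>0$. There is a stable one-squeezer network with one field and squeezing parameter $r$ whose transfer function $\Sigma'$ satisfies $\Sigma=V\Sigma'V'$ for some $V,V'\in\cU_1$. If $w=1-s^2$, this network is also a one-pump system.
\end{proposition}
\begin{proof}
Let $z=\Sigma_+/\Sigma_-^\#$. By Lemma \ref{lem:Z}, it satisfies the hypotheses of Lemma \ref{lem:H}, and $|\Sigma_+|^2=g$. Take $H$ and $F$ from that lemma. Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=1/\cosh r$, so that $\sinh r=\tan\vartheta$. Put
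\[
 \alpha=e^{\imath\vartheta/2}-\imath e^{-\imath\vartheta/2}H,\qquad
 \beta=e^{-\imath\vartheta/2}-\imath e^{\imath\vartheta/2}H,\qquad Y=\alpha/\beta .
\]
Direct expansion gives $|\beta|^2-|\alpha|^2=4\sin\vartheta\,\Re H$ and
\begin{align*}
 \alpha\alpha^\#+\beta\beta^\#&=2(1+HH^\#)+4F\cos\vartheta,\\
 \alpha\beta^\#+\alpha^\#\beta&=2(1+HH^\#)\cos\vartheta+4F .
\end{align*}
By the maximum principle, $\Re H\geq0$ in the closed right half plane, including infinity. A zero of $\beta$ would require $\Re H=-\sin\vartheta$, so $1/\beta$ is stable. Hence $Y$ is stable and $\|Y\|_\infty\leq1$.

We embed $Y$ in a lossless system, as in Darlington synthesis. Choose a stable $X$ with $|X|^2=1-|Y|^2$, and a scalar all-pass factor $b_0$ such that
\[
 U=\begin{bmatrix}-b_0Y^\sim&X\\b_0X^\sim&Y\end{bmatrix}
\]
is stable. This matrix is unitary. Realize it by a stable completely passive system with state matrix $A_0$, and close the second field through $S=\Delta(\cosh r,\sinh r)$. The loop determinant is
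\[
 \chi=\det\big(S^{-1}-\Delta(Y,0)\big)=1+YY^\#-(Y+Y^\#)\cosh r=-\frac{4F\sin\vartheta\tan\vartheta}{\beta\beta^\#}.
\]
It has no zeros in $\Re s\geq0$ or at infinity. So the loop is well posed, and the closed-loop characteristic polynomial $\det(sI-A_0)\chi(s)/\chi(\infty)$ is Hurwitz. By \eqref{eq:lft},
\[
 |\Sigma'_+|^2=\frac{(1-|Y|^2)(1-|Y^\#|^2)\tan^2\vartheta}{|\chi|^2}=\frac{\Re H\cdot\Re H^\#}{|F|^2}=g=|\Sigma_+|^2 .
\]

Let $z'=\Sigma'_+/(\Sigma'_-)^\#$. It follows that $z/z'$ is even and has modulus one on the axis. It is therefore a unimodular constant times the product of the factors $(s-a)/(s+a^*)$ over its zeros $a$, and these zeros occur in pairs $\pm a$. Taking one factor from each pair, and a square root of the constant, gives a unitary scalar $v$ with $z/z'=vv^\tau$. Put $V=\Delta(v,0)$. Then $V\Sigma'$ and $\Sigma$ have the same function $Z$, and by \eqref{eq:psi} the same spectrum. Thus $V'=(V\Sigma')^{-1}\Sigma$ has spectrum $I$, and \eqref{eq:N} gives $V'\in\cU_1$.

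If $w=1-s^2$, then $g$ vanishes at infinity, so the network has $D_+=0$. The second equation of \eqref{eq:pr} then gives $C_+^\top=B_+D_-$, where $|D_-|=1$. If $B_+$ and $C_+$ were nonzero, $\left[\begin{smallmatrix}A_+&B_+\\C_+&0\end{smallmatrix}\right]$ would have rank at least two, contrary to Lemma \ref{lem:rank}. Hence both vanish and $\rank A_+\leq1$.
\end{proof}

\subsection{Characterization of the minimal number of active components}

We say that a stable system \emph{generates} $\Psi$ if, with all its inputs in vacuum, some $p$ of its outputs have spectrum $\Psi$. The numbers of modes and of inputs are unrestricted.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a rational quantum spectrum of $p$ fields.
\begin{enumerate}
\item[\textup{(i)}] The least $k$ such that a stable $k$-squeezer network generates $\Psi$ is $\kappa_1(\Psi)$. It is attained for any prescribed squeezing parameters $r_1,\ldots,r_k>0$.
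\item[\textup{(ii)}] Some stable pump system generates $\Psi$ if and only if $N(\imath\omega)=O(\omega^{-4})$ as $|\omega|\to\infty$. In that case the least $k$ such that a stable $k$-pump system generates $\Psi$ is $\kappa_{1-s^2}(\Psi)$.
\item[\textup{(iii)}] Let $\Psi$ be the output spectrum of an asymptotically stable linear quantum stochastic system with $m$ inputs, $p$ outputs and transfer function $\Xi$. Then the minimal network in \textup{(i)} can be chosen to have $m$ inputs and transfer function $b\,\Xi$ to its first $p$ outputs, for some scalar all-pass factor $b$. If $p=m$, the minimal number is $\rank\Xi_+$. Both statements also hold for pump systems, under the decay condition in \textup{(ii)}.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that a stable system with count $k$ generates $\Psi$, and let $w$ be the weight of its class. By Lemma \ref{lem:rank}, its full transfer function lies in some $\cG_{m'}^w$ and has $\rho\leq k$. Lemma \ref{lem:Z} gives $\kappa_w(\Psi)\leq k$, and \eqref{eq:N} shows that $w^2N$ is bounded.

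Conversely, assume that $w^2N$ is bounded, which is automatic for $w=1$. Let $\Xi$ be the given transfer function in case (iii), and the factor from Lemma \ref{lem:dilation}(ii) otherwise. By \eqref{eq:N} and Lemma \ref{lem:dilation}(i), it extends to some $\tilde\Xi\in\cG_m^w$. As long as $\rho(\tilde\Xi)>\kappa_w(\Psi)$, Lemma \ref{lem:peel} lowers $\rho(\tilde\Xi)$ by one without changing the first $p$ outputs. We may therefore assume that $\rho(\tilde\Xi)=k:=\kappa_w(\Psi)$.

Factor $\tilde\Xi$ by Theorem \ref{thm:factor}, and apply Proposition \ref{prop:one} to each $\Sigma_j$ with parameter $r_j$. After absorbing the resulting elements of $\cU_1$ into the $V_j$, we have a factorization \eqref{eq:factor} in which every $\Sigma_j$ is realized by a stable one-squeezer network. If $w=1-s^2$, each of these is a one-pump system.

By (F3) there are scalar all-pass factors $b_j$ such that each $b_jV_j$ is stable. Since $b_j$ is real, $b_jV_j\in\cU_m$, so it is realized by a stable completely passive system. The series connection of all these stages is stable, has count $k$, and has transfer function
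\[
 (b_0V_0)\,\Sigma_1^{(m)}\,(b_1V_1)\cdots\Sigma_k^{(m)}\,(b_kV_k)=b\,\tilde\Xi,\qquad b=b_0b_1\cdots b_k .
\]
Its first $p$ outputs have transfer function $b\,\Xi$ and spectrum $\Psi$. The formula for $p=m$ is the equality case of Lemma \ref{lem:Z}.
\end{proof}

Since $b\,\Xi$ has spectrum $\Psi$ for every scalar all-pass factor $b$, no other choice of $b$ lowers the count in (iii). The construction also realizes every $\Xi\in\cG_m^1$, stable or not, up to such a factor by a stable $\rho(\Xi)$-squeezer network.

\begin{example}
Consider a stable array of any number of parametric oscillators, passively coupled to $m$ fields, with all outputs retained. By Theorem \ref{thm:main}, it can be replaced, up to a scalar all-pass factor, by a system with $\rank\Xi_+\leq m$ pumped modes. In the two-mode oscillator of \cite[Section 4]{TN14}, the two rows of the coupling matrix coincide, so $\rank\Xi_+\leq1$. It is shown there that no pump is needed when the two squeezing parameters sum to zero. For all other stable parameter values, one pumped mode is enough.
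\end{example}

\begin{example}
For a phase-insensitive field, $\Psi-I=N=\Delta(N_-,0)$ and $\kappa_1(\Psi)=2\rank N_-$. In particular, every nonzero rational thermal spectrum of one field requires exactly two squeezers.

The term in $\delta$ cannot be dropped from \eqref{eq:index}. In quadrature coordinates, the constant spectrum $\Psi=\diag(2,1)$ has $n_+(\Psi-I)=1$. However, $N=\frac12I$, so it requires two squeezers.
\end{example}

\begin{example}
The factor $b$ cannot always be omitted. In a $k$-squeezer network let $u$, $y$ and $v$ be the input, the output and the signal entering the squeezers, at a large real value of $s$. The passive part is contractive, so $|y|^2-|u|^2\leq|Sv|^2-|v|^2$. The form on the right has at most $k$ positive squares. Hence the transfer function has at most $k$ singular values above one at $s$.

Now use quadrature coordinates, let $\sigma=\diag(1,-1)$, and take the stable amplifier
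\[
 A=-\tfrac32I_2,\qquad B=\begin{bmatrix}\sigma&2I_2\end{bmatrix},\qquad C=\begin{bmatrix}\sigma\\-2I_2\end{bmatrix},\qquad D=I_4,
\]
followed by the squeezer $\diag(1,1,2,\frac12)$. With $h=1/(s+\frac32)$, the leading $3\times3$ block of $\Xi(s)\Xi(s)^\top-I$ is $\diag(2h,2h,3-32h)+O(h^2)$. It is positive definite for large real $s$. Thus $\Xi$ itself requires at least three squeezers, whereas a suitable $b\,\Xi$ requires at most two.
\end{example}

\section{Application: Optimal reduction of the number of squeezers} \label{sec:reduction}

Quasi-balanced truncation \cite{Nurd14,TN14} lowers the number of oscillators of a system, and it applies to a restricted class of systems. We now consider lowering the number of squeezers instead. We first show that the term in $\delta$ disappears if an arbitrarily small error is accepted.

\begin{theorem}\label{thm:closure}
A rational quantum spectrum $\Psi$ is a uniform limit of spectra generated by stable $k$-squeezer networks if and only if $n_+(\Psi(\imath\omega)-I)\leq k$ for every real $\omega$.
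\end{theorem}
\begin{proof}
Every spectrum generated with $k$ squeezers satisfies the inequality, by Theorem \ref{thm:main} and $N\geq0$. The inequality is preserved under limits.

For the converse, write $N=\diag(N_1,N_2)$. For $c,\gamma\in(0,1)$ put
\[
 \Psi'=I+c\,(\Psi-I-\gamma N),\qquad T=\diag\big((1-\gamma)^{1/2}I,\ (1-\gamma)^{-1/2}I\big).
\]
Then
\[
 \Psi'-J=c\,T(\Psi-J)T+\diag\Big(0,\ 2I+c(1-\gamma)N_2-\frac{c}{1-\gamma}(N_2+2I)\Big).
\]
For fixed $c$, the last block tends uniformly to $2(1-c)I$ as $\gamma\to0$. So $\Psi'$ is a rational quantum spectrum for small $\gamma$. Its phase-insensitive excess noise is $N'=c(1-\gamma)N$, and
\[
 \Psi'-I+\frac{\gamma}{1-\gamma}N'=c\,(\Psi-I).
\]
Hence $\kappa_1(\Psi')\leq k$, and Theorem \ref{thm:main} applies to $\Psi'$. Let $c\to1$, with $\gamma\to0$ sufficiently fast.
\end{proof}

When all outputs are retained, the best achievable error has a closed form, analogous to the Eckart--Young formula for matrices.

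\begin{theorem}\label{thm:reduction}
Let $\Xi$ be the transfer function of an asymptotically stable linear quantum stochastic system with $m$ inputs and $m$ outputs, and let $0\leq k<m$. Then
\[
 \inf\|b\,\Xi-\hat\Xi\|_\infty=\sup_{\omega\in\mathbb{R}}\sigma_{k+1}\big(\Xi(\imath\omega)\big)-1,
\]
where the infimum is over scalar all-pass factors $b$ and transfer functions $\hat\Xi$ of stable $k$-squeezer networks with $m$ fields.
\end{theorem}
\begin{proof}
Denote the right side by $\varepsilon$. By \eqref{eq:psi}, $\Xi\Xi^\sim=(I+\cZ)(I-\cZ)^{-1}$. So the $2m$ singular values of $\Xi$ occur in reciprocal pairs, and $\varepsilon\geq0$. A stable $k$-squeezer network has $\sigma_{k+1}(\hat\Xi)\leq1$ on the axis, by Lemmas \ref{lem:rank} and \ref{lem:Z}. Weyl's inequality then gives the lower bound $\varepsilon$.

For the upper bound, it suffices to find elements of $\cG_m^1$ with $\rho\leq k$ whose distance from $\Xi$ is at most $\varepsilon$ plus an arbitrarily small amount. Such elements are realized up to a factor $b$, as noted after Theorem \ref{thm:main}. We work with continuous functions on the circle $\imath\mathbb{R}\cup\{\infty\}$. The operations $^\#$ and $^\tau$, and the algebraic identities of Lemma \ref{lem:Z}, apply to them as well. Bounded rational functions are uniformly dense among them.

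\emph{A continuous approximant.} Let $f(t)=\max(1,t-\varepsilon)$ for $t\geq1$, and $f(t)=1/f(1/t)$ for $0<t<1$. Then $|f(t)-t|\leq\varepsilon$. Put $R=(\Xi\Xi^\dag)^{1/2}$ and $\Xi_1=f(R)R^{-1}\Xi$. Since $JRJ=R^{-1}$, we have $Jf(R)J=f(R)^{-1}$. So $\Xi_1$ is continuous and doubled-up, $\Xi_1J\Xi_1^\dag=J$, and $\|\Xi_1-\Xi\|_\infty\leq\varepsilon$. At most $k$ singular values of $\Xi_1$ exceed one. Hence the associated function $Z_1=Z_1^\tau$ has rank at most $k$ everywhere.

\emph{A rational approximant of $Z_1$.} Hermitian matrices with a repeated eigenvalue form a set of codimension three. So for each $\gamma>0$ there is a continuous Hermitian function with simple eigenvalues within $\gamma$ of $Z_1Z_1^\dag$. The spectral projection $\Pi$ for its $k$ largest eigenvalues is continuous, and $\|(I-\Pi)Z_1\|_\infty^2\leq2\gamma$. Complex vector bundles over a circle are trivial, so $\Pi=LL^\dag$ with $L$ continuous and of size $m\times k$. Therefore $Z_1$ is close to $\Pi Z_1\Pi^\tau=LTL^\tau$, where $T=T^\tau$ is continuous and $k\times k$. Approximate $L$ and $T$ by bounded rational functions, and symmetrize the approximant of $T$. This gives a rational $Z_2=Z_2^\tau$ of rank at most $k$, as close to $Z_1$ as desired. In particular, we may assume $\|Z_2\|_\infty<1$.

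\emph{A rational approximant of $\Xi_1$.} Choose $W$ with $WW^\sim=(I-Z_2Z_2^\sim)^{-1}$. Then $\Xi_2=\Delta(I,Z_2)\Delta(W,0)$ belongs to $\cG_m^1$, and its associated function is $Z_2$. For $j=1,2$, polar decomposition gives
\[
 \Xi_j=(I+\cZ_j)^{1/2}(I-\cZ_j)^{-1/2}\,\Delta(U_j,0)
\]
with $U_j$ continuous and unitary. The two positive factors are close. Hence $\Xi_2\Delta(U,0)$ is close to $\Xi_1$ whenever the rational unitary $U$ is close to $U_2^{-1}U_1$, and it has $\rho\leq k$.

It remains to recall why rational unitary functions are dense among continuous ones. After multiplication by a power of $\diag(\frac{s-1}{s+1},I)$, a continuous unitary function is homotopic to $I$. It is then a finite product of unitary functions within distance one of $I$. Each of these is the Cayley transform of a continuous Hermitian function, which can be approximated by bounded rational functions that are Hermitian on the axis.
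\end{proof}

For $k=0$, the theorem says that the distance from such a system to the completely passive systems, up to a scalar all-pass factor, is exactly $\|\Xi\|_\infty-1$.

\section{Conclusion} \label{sec:conclusion}

We have determined the least number of squeezers with which a finite, stable, vacuum-driven network can generate a given rational quantum spectrum. We have done the same for pumped cavity modes, under the decay condition that such modes impose. Both numbers are inertia indices of the spectrum, and they also govern the synthesis of stable transfer functions up to a scalar all-pass factor. The systems with a pure steady state and unitary scattering studied in \cite{TN14} have index zero. For stable systems with all outputs retained, the error of using fewer squeezers, up to such a factor, is given by a single singular value curve. Our construction spends passive modes freely in order to save active components, and the exact trade-off between the two is not addressed here.

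\end{document}
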